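# Feasible Coordinate Subgradient Methods for Optimization over Arbitrary Proximally Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized submanifold subgradient method of Cheung, Wang, Yue, and So stays on the Stiefel manifold while changing only a few ambient coordinates per iteration. We ask whether this is possible on a manifold with no structure beyond proximal smoothness, and at what price. For manifolds of dimension $d$ and codimension $m$, we show that feasible steps on $m+k$ coordinates reach an $\varepsilon$-stationary point of a weakly convex function in $\mathcal O(\frac dk\varepsilon^{-4})$ iterations, with no other dependence on the dimensions. The factor $d/k$ is optimal for every $1\le k\le d$, and $m$ coordinates may allow no motion at all. The main tool is a nonlinear Carathéodory-type theorem, which provides long sparse moves although the coordinate slices of the manifold may be singular. We also show that the direct extension of the Stiefel method, with uniformly sampled blocks, can fail to converge. Volume sampling repairs it, at the price of an additional $\varepsilon^{-3}$ term, and has inexpensive iterations when the constraints are separable.

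## 1 Introduction

We study the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\mathcal M,\end{array}\tag{1}$$

where $\mathcal M\subseteq\mathbb R^N$ is a smooth submanifold without boundary, of dimension $d\ge1$ and codimension $m=N-d\ge1$. We assume that $\mathcal M$ is a closed set and is $R$-*proximally smooth*: every point at distance less than $R$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. The function $f$ is bounded below on $\mathcal M$. On an open convex neighborhood of $\mathcal M$, it is $L$-Lipschitz and $\tau$-weakly convex for some $\tau\ge0$, i.e., $f+\frac\tau2\|\cdot\|^2$ is convex.

The Riemannian subgradient method finds an $\varepsilon$-stationary point of (1) in $\mathcal O(\varepsilon^{-4})$ iterations [LCD+21, DDS20], each of which involves all $N$ coordinates. We are interested in *$s$-coordinate methods*. An iteration of such a method reads at most $s$ entries of a subgradient at the current iterate, and then moves to a point of $\mathcal M$ that differs from it in at most $s$ coordinates. We call such a step an *$s$-move*.

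Without constraints, the randomized coordinate subgradient method is of this type [ZCZL22]. For the Stiefel manifold, Cheung, Wang, Yue, and So [CWYS24] introduced the randomized submanifold subgradient method (RSSM), which freezes most columns and takes a projected step in the remaining *submanifold block*. Their subgradient inequality holds on general proximally smooth manifolds, but their algorithm uses two special facts. The blocks are uniformly proximally smooth, and the averaged projection onto their tangent spaces, the *scaling operator*, is smooth and positive definite. Both facts fail in general. This raises the question:

*For which $s$ does every proximally smooth manifold admit an $s$-coordinate method, and how much slower than the full method must it be?*

Existing coordinate-type methods do not settle this. Tangent subspace descent [GHN22] applies to general manifolds, but its exponential steps usually change every ambient coordinate. The sparse updates of [Yua23, HJM24, HPT25] use the algebraic structure of particular matrix manifolds. The methods of [RHD+15, NT18] treat linear constraints, under rank conditions on the blocks or with rates that depend on an expected projection matrix. Volume sampling [AB13, DW18], one of our tools, has been used for unconstrained coordinate descent in [RK20, MDK20].

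Our answer is that the constraints cost $m$ coordinates per step. Put $s=m+k$ with $1\le k\le d$, and let $\rho=\tau+3L/R$ and $\Delta=f(x^0)-\inf_{\mathcal M}f$, where $x^0$ is the initial point.

- We prove that one $s$-move reduces the squared distance to any point of $\mathcal M$ within distance $R$ by a factor $1-ck/d$, where $c>0$ is an absolute constant (Theorem 4.1 and Corollary 4.2). Points at geodesic distance $D$ are joined exactly by $\mathcal O(\frac dk(\frac DR+\log N))$ moves (Corollary 4.3).
- We deduce an $s$-coordinate method that needs $\mathcal O(\frac dk(1+\rho L^2\Delta\varepsilon^{-4}))$ iterations (Theorem 4.4). Neither the factor $d/k$ nor the condition $s>m$ can be improved (Theorem 4.5).
- We show that RSSM with uniformly sampled blocks fails on a smooth surface in $\mathbb R^4$, even for a convex objective (Proposition 3.3).
- We show that volume sampling makes the scaling operator isotropic on every manifold. The resulting variant of RSSM converges almost surely, and its complexity has the same leading term (Theorem 4.8).

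Theorem 4.4 counts oracle calls and moves. We do not bound the arithmetic cost of its moves, which come from an auxiliary problem that does not involve $f$. The volume-sampled method has explicit iterations, but its bound contains an additional term of order $\varepsilon^{-3}$. Table 1 compares the settings.

**Table 1:** Feasible coordinate-type methods.

| Reference | Feasible set | Objective | Coordinates changed |
|---|---|---|---|
| [NT18] | affine subspace | smooth | more than $m$ |
| [GHN22] | Riemannian manifold | smooth | all, in general |
| [HJM24, HPT25] | particular matrix manifolds | smooth | a few rows |
| [CWYS24] | Stiefel manifold | weakly convex | two column blocks |
| This paper | any proximally smooth manifold | weakly convex | any $s>m$ |

## 2 Notation and Preliminaries

Throughout, $s=m+k$ and $q=k/d$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For $S\subseteq[N]$, the space $\mathbb R^S$ consists of the vectors supported on $S$. We obtain $w_S$ and $W_S$ from a vector $w$ and a matrix $W$ by setting the entries or columns outside $S$ to zero. The oracle fixes a measurable selection $g(x)\in\partial f(x)$ and returns $g(x)_S$ when given $x$ and $S$. Constants in $\mathcal O(\cdot)$ are absolute.

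### 2.1 Proximally Smooth Manifolds

Let $T_x$ be the tangent space at $x\in\mathcal M$, and let $P_x$ be the orthogonal projection onto it. Let $J_x\in\mathbb R^{m\times N}$ have orthonormal rows spanning $T_x^\perp$. The nearest-point map $\mathcal P_{\mathcal M}$ is continuous at distance less than $R$ from $\mathcal M$, and

$$\|J_x(y-x)\|\le\frac{\|y-x\|^2}{2R}\qquad(x,y\in\mathcal M);\tag{2}$$

see [CSW95] or [DDS20, Lemma 3.1]. By (2), unit-speed geodesics have acceleration at most $1/R$. Hence

$$\|\mathrm{Exp}_x(h)-x-h\|\le\frac{\|h\|^2}{2R}\qquad(h\in T_x).\tag{3}$$

We need two standard consequences, with explicit constants.

**Lemma 2.1** (Variation of Tangent Spaces). *For $x,z\in\mathcal M$, we have $\|J_xP_z\|\le3\|z-x\|/R$.*

*Proof.* Let $r=\|z-x\|>0$, let $\xi\in T_z$ be a unit vector, and put $z_\pm=\mathrm{Exp}_z(\pm r\xi)$. Since $\|z_\pm-x\|\le2r$, (2) gives $\|J_x(z_+-z_-)\|\le4r^2/R$. By (3), $\|z_+-z_--2r\xi\|\le r^2/R$. Thus $\|J_x\xi\|\le5r/(2R)$. □

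**Lemma 2.2** (Restoring Feasibility). *Let $B\in\mathbb R^{N\times m}$ satisfy $J_xB=I$, and let $h\in T_x$ satisfy $12\|B\|\|h\|<R$. Then $x+h+B\nu\in\mathcal M$ for some $\nu$ with $\|\nu\|\le8\|h\|^2/R$.*

*Proof.* Note that $\|B\|\ge1$. For $\nu$ in the stated ball, put $z=x+h+B\nu$. Then $\|z-x\|\le2\|h\|<R$, and $\bar z=\mathcal P_{\mathcal M}(z)$ satisfies $\|\bar z-x\|\le4\|h\|$. By (2), the continuous map $\nu\mapsto J_x(\bar z-x)$ sends the ball into itself, so it has a fixed point by Brouwer's theorem. Since $J_x(z-x)=\nu$, at the fixed point we have $z-\bar z\in T_x\cap T_{\bar z}^\perp$. Lemma 2.1 gives $\|J_{\bar z}P_x\|\le12\|h\|/R<1$, so $z=\bar z$. □

### 2.2 Moreau Envelope and Stationarity Measure

For $x\in\mathcal M$, define

$$F(x)=\min_{y\in\mathcal M}\{f(y)+\rho\|y-x\|^2\},\qquad\Theta(x)=2\rho\|x-\hat x\|,$$

where $\hat x$ is the minimizer. Then $\|x-\hat x\|\le L/\rho\le R/3$ and $\operatorname{dist}(0,P_{\hat x}\partial f(\hat x))\le\Theta(x)$. We call $x$ *$\varepsilon$-stationary* if $\Theta(x)\le\varepsilon$. The three-point inequality [DDS20, Lemma 3.3] states that

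$$f(y)+\rho\|y-x\|^2\ge F(x)+\tfrac\rho2\|y-\hat x\|^2\qquad(y\in\mathcal M).\tag{4}$$

Adding two instances of (4) gives $\|\hat x-\hat y\|^2\le2\langle\hat x-\hat y,x-y\rangle$. Thus $\hat x$ is unique and $\Theta$ is $6\rho$-Lipschitz.

**Lemma 2.3** (Subgradient at a Nearby Point). *If $x,y\in\mathcal M$, $\|x-y\|\le\eta$, and $g\in\partial f(x)$, then*

$$\langle P_yg,y-\hat y\rangle\ge\tfrac\rho2\|y-\hat y\|^2-2L\eta-\tau\eta^2.$$

*Proof.* Put $w=y-\hat y$. Weak convexity at $x$ and Lipschitz continuity give

$$\langle g,w\rangle\ge f(y)-f(\hat y)-2L\eta-\tau\|w\|^2-\tau\eta^2.$$

By (2), replacing $g$ with $P_yg$ loses at most $\frac L{2R}\|w\|^2$. By (4), $f(y)-f(\hat y)\ge\frac{3\rho}2\|w\|^2$. Finally, $\tau+\frac L{2R}\le\rho$. □

## 3 Volume-Sampled Submanifold Subgradient Method

This section extends RSSM to (1). The step is the same as on the Stiefel manifold, but the selection rule has to change.

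### 3.1 Submanifold Block

**Definition 3.1** (Block). *For $x\in\mathcal M$ and $S\subseteq[N]$, the block at $x$ is $\mathcal M_{x,S}=\mathcal M\cap(x+\mathbb R^S)$. The orthogonal projection onto $T_x\cap\mathbb R^S$ is denoted by $P_{x,S}$.*

A block is closed but need not be a manifold. Writing $J=J_x$, put $\Gamma_S=J_SJ_S^\top$. When $\Gamma_S$ is invertible, put $\beta_S=\|\Gamma_S^{-1}\|^{1/2}$.

**Lemma 3.2** (Projection onto a Block). *Suppose that $\Gamma_S$ is invertible and $h\in T_x\cap\mathbb R^S$. Every point $x^+$ of $\mathcal M_{x,S}$ nearest to $x+h$ satisfies*

$$\|x^+-x-h\|\le\min\left\{\|h\|,\ \frac{12\beta_S\|h\|^2}R\right\}.\tag{5}$$

*Proof.* The first bound holds because $x\in\mathcal M_{x,S}$, and it implies the second when $12\beta_S\|h\|\ge R$. Otherwise, apply Lemma 2.2 with $B=J_S^\top\Gamma_S^{-1}$, which has norm $\beta_S$ and range in $\mathbb R^S$. □

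### 3.2 Block Selection

For $W\in\mathbb R^{r\times N}$ with $r\le s$, the Cauchy–Binet formula gives

$$\sum_{|S|=s}\det(W_SW_S^\top)=\binom{N-r}{s-r}\det(WW^\top).\tag{6}$$

Therefore $\pi_x(S)=\det(\Gamma_S)/\binom dk$ is a probability distribution on the $s$-subsets of $[N]$, known as volume sampling.

> **Algorithm 1** Volume-Sampled Submanifold Subgradient Method
>
> **Input:** $x^0\in\mathcal M$, a block size $s>m$, and stepsizes $\gamma_t>0$.
>
> **For** $t=0,1,\dots$:
> 1. Draw $S\sim\pi_{x^t}$.
> 2. Read $g(x^t)_S$ and set $h=-\gamma_tP_{x^t,S}\,g(x^t)_S$.
> 3. Let $x^{t+1}$ be a point of $\mathcal M_{x^t,S}$ nearest to $x^t+h$, or any point of that block satisfying (5).

Uniform sampling, which works for the column blocks of [CWYS24], cannot be used here. The next result is proved in Appendix A.

**Proposition 3.3** (Failure of Uniform Sampling). *There is an instance of (1) with $N=4$, $m=2$, a convex $f$, and a unique stationary point for which the following holds. Run Algorithm 1 with $s=3$, nearest-point projections, and $S$ uniformly distributed. If $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, and $\gamma_{t+1}/\gamma_t\to1$, then from every initial point the iterates converge to the stationary point with probability zero.*

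### 3.3 Per-Iteration Complexity

**Proposition 3.4** (Separable Constraints). *Let $\mathcal M=c^{-1}(0)$, where $c(x)=\sum_ic_i(x_i)\in\mathbb R^m$ and each $c_i$ and $c_i'$ can be evaluated in $\mathcal O(m)$ operations. Suppose that $\sigma_{\min}(Dc)\ge\mu>0$ on $\mathcal M$ and that $Dc$ is $(\mu/R)$-Lipschitz. After $\mathcal O(Nm^2)$ preprocessing, an iteration of Algorithm 1 costs $\mathcal O(sm^2\log N)$ floating point operations, plus $\mathcal O(sm)$ per digit of accuracy in step 3.*

*Proof.* Let $A=Dc(x)$ have columns $a_i$, and take $J=(AA^\top)^{-1/2}A$. By Cauchy–Binet, we can sample $\pi_x$ by drawing $m$ columns with probability proportional to their squared determinant and adding $k$ other indices uniformly.

The $m$ columns can be drawn one at a time [HKPV06]. Start from $Q=(AA^\top)^{-1}$, draw $i$ with probability proportional to $a_i^\top Qa_i$, and subtract $Qa_ia_i^\top Q/(a_i^\top Qa_i)$ from $Q$. As in [GKMV19], store the partial sums of the $a_ia_i^\top$ in a balanced binary tree. A draw then costs $\mathcal O(m^2\log N)$. A move changes only $s$ leaves, so updating the tree costs $\mathcal O(sm^2\log N)$. Computing $h$, $\beta_S$, and $B=J_S^\top\Gamma_S^{-1}$ costs $\mathcal O(sm^2)$.

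If $12\beta_S\|h\|\ge R$, then $x^+=x$ satisfies (5). Otherwise put $\tilde c=(AA^\top)^{-1/2}c$, whose derivative is $(1/R)$-Lipschitz and equals $J$ at $x$. The map $\nu\mapsto\nu-\tilde c(x+h+B\nu)$ sends the ball $\|\nu\|\le8\|h\|^2/R$ into itself, with Lipschitz constant at most $2\beta_S\|h\|/R<1/6$. Each evaluation costs $\mathcal O(sm)$, and the fixed point yields a point of the block satisfying (5). □

## 4 Theoretical Analysis

We begin with the main geometric result. For a linear subspace, it follows from the averaging identity (10) below. On a curved manifold, that argument controls only short steps, because of the factor $\beta_S$ in (5). Even for $k=1$, selecting a sufficiently well-conditioned block would call for a bound on submatrices like the one conjectured in [GTZ97].

Our proof does not estimate the conditioning of any block. Under linear constraints, minimizers of concave penalties are sparse; see, e.g., [GJY11]. We construct a penalty whose concavity dominates the curvature of $\mathcal M$.

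**Theorem 4.1** (Sparse Feasible Move). *Let $\theta=k/(1200d)$. For every $x\in\mathcal M$ and $w\in T_x$ with $\|w\|\le R$, there is a point $z\in\mathcal M$ that differs from $x$ in at most $m+k$ coordinates and satisfies*

$$\langle w,z-x\rangle=\theta\|w\|^2,\qquad\|z-x\|^2\le\theta\|w\|^2.$$

*Proof.* We may assume that $x=0$ and $w\ne0$. Put $u=w/\|w\|$, $\delta=\theta\|w\|$, and $K=100d/k$. Then $K\ge100$ and $K\delta\le R/12$. Let

$$Z=\{z\in\mathcal M:\langle u,z\rangle=\delta\}.$$

Lemma 2.2 with $h=\delta u$ and $B=J_x^\top$ gives a point $y\in Z$ with $\|y\|^2\le2\delta^2$.

*Step 1: the penalty.* Put $\ell_i=\|P_xe_i\|^2$, so that $\sum_i\ell_i=d$. Define

$$b_i=K\sqrt{y_i^2+\delta^2\ell_i/d},\qquad\varphi_i(a)=\begin{cases}2b_i|a|-a^2,&|a|\le b_i,\\ b_i^2+(|a|-b_i)^2,&|a|\ge b_i,\end{cases}$$

and let $\Phi(z)=\sum_i\varphi_i(z_i)$. We have $\|b\|^2\le3K^2\delta^2$ and $\varphi_i(a)\ge a^2/2$. On each open half-line, $\varphi_i$ has a $2$-Lipschitz derivative, and $|\varphi_i'(a)|=2\big||a|-b_i\big|$.

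Let $z$ minimize the coercive function $\Phi$ over the closed set $Z$. Since $|y_i|\le b_i/K$,

$$\Phi(z)\le\Phi(y)\le2\|b\|^2/K\le6K\delta^2.$$

Hence $\|z\|^2\le12K\delta^2=\theta\|w\|^2$, and $\langle w,z\rangle=\theta\|w\|^2$ because $z\in Z$. It remains to bound the size of the support $S$ of $z$.

Since $\|z\|\le K\delta\le R/12$, Lemma 2.1 gives

$$\|J_xP_z\|\le\tfrac14,\qquad\|J_zP_x\|\le\tfrac14.\tag{7}$$

Let $U=\{i:|z_i|\ge b_i\}$. For $i\in U$ we have $\varphi_i(z_i)\ge b_i^2\ge K^2\delta^2\ell_i/d$. Therefore

$$\sum_{i\in U}\ell_i\le\frac{6d}K=\frac{6k}{100}.\tag{8}$$

*Step 2: second-order optimality.* Let

$$E=\{\xi\in\mathbb R^S:J_z\xi=0,\ \langle u,\xi\rangle=0\}.$$

We claim that $\|\xi_U\|\ge1/2$ for every unit vector $\xi\in E$.

Let $\alpha>0$ be small. By (3), the points $\mathrm{Exp}_z(\pm\alpha\xi)$ lie within $\alpha^2/(2R)$ of $z\pm\alpha\xi$. At these points, $\langle u,\cdot\rangle$ thus differs from $\delta$ by at most $\alpha^2/(2R)$. By (7), the Riemannian gradient of $\langle u,\cdot\rangle$ has norm greater than $1/2$ near $z$. Following it forward or backward reaches $Z$ within length $\alpha^2/R$. Hence

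$$\operatorname{dist}(z\pm\alpha\xi,Z)\le\frac{3\alpha^2}{2R}.$$

The function $\Phi$ is $4K\delta$-Lipschitz near $z$, because $\varphi_i'(a)^2\le4(b_i^2+a^2)$ and $4(\|b\|^2+\|z\|^2)<16K^2\delta^2$. The minimality of $z$ therefore gives

$$\Phi(z\pm\alpha\xi)\ge\Phi(z)-6K\delta\alpha^2/R\ge\Phi(z)-\alpha^2/2.$$

For $i\in S\setminus U$, we have $\varphi_i''=-2$ near $z_i$. For $i\in S\cap U$, the derivative $\varphi_i'$ is $2$-Lipschitz near $z_i$. Since $\xi$ is supported on $S$,

$$-\alpha^2\le\Phi(z+\alpha\xi)+\Phi(z-\alpha\xi)-2\Phi(z)\le2\alpha^2\left(2\|\xi_U\|^2-1\right).$$

This proves the claim.

*Step 3: counting.* By the claim and (7), $\|(P_x\xi)_U\|\ge1/4$ for every unit $\xi\in E$. Summing over an orthonormal basis $(\xi^j)$ of $E$, we get

$$\frac{\dim E}{16}\le\sum_{i\in U}\sum_j\langle P_xe_i,\xi^j\rangle^2\le\sum_{i\in U}\ell_i.$$

By (8), $\dim E<k$, so $\dim E\le k-1$. As $\dim E\ge|S|-m-1$, we conclude that $|S|\le m+k$. □

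The proof applies to any local minimizer $z$ of $\Phi$ on $Z$ with $\Phi(z)\le\Phi(y)$.

### 4.1 Sparse Walks

**Corollary 4.2** (Contraction). *If $x,y\in\mathcal M$ and $\|x-y\|\le R$, then some $s$-move from $x$ reaches a point $z$ with*

$$\|z-y\|^2\le(1-\theta/3)\|x-y\|^2.$$

*In particular, $\lceil7/\theta\rceil$ moves divide the distance to $y$ by at least $3$.*

*Proof.* Put $r=\|y-x\|$, $w=P_x(y-x)$, and $v=y-x-w$. By (2), $\|v\|\le r/2\le R/2$, so $\|w\|^2\ge\frac34r^2$. Take $z$ from Theorem 4.1. By (2) again, $|\langle v,z-x\rangle|\le\frac14\|z-x\|^2$. Thus

$$\|z-y\|^2\le r^2-2\theta\|w\|^2+\tfrac32\|z-x\|^2\le r^2-\tfrac\theta2\|w\|^2\le(1-\tfrac38\theta)r^2.$$

The last assertion follows from $e^{-7/6}<1/3$. □

**Corollary 4.3** (Exact Connection). *Any $x,y\in\mathcal M$ at geodesic distance $D<\infty$ are joined by $\mathcal O(\frac dk(\frac DR+\log N))$ $s$-moves.*

*Proof.* Place waypoints at most $R/2$ apart on a shortest geodesic. By Corollary 4.2, $\lceil7/\theta\rceil$ moves take us from within $R/2$ of one waypoint to within $R/2$ of the next. After the last waypoint, $\mathcal O(\theta^{-1}\log N)$ further moves reach a point $x'$ with $\|x'-y\|<R/(24N^2)$.

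Choose an $m\times m$ submatrix $C$ of $J_y$ of maximal absolute determinant, with column set $I$. By Cramer's rule, the entries of $C^{-1}J_y$ lie in $[-1,1]$, so $\|C^{-1}\|=\|C^{-1}J_y\|\le N$. Padding $C^{-1}$ with zero rows gives a right inverse $B$ of $J_y$ with range $\mathbb R^I$.

Split $[N]\setminus I$ into $n=\lceil d/k\rceil$ groups of size at most $k$. For $0<j<n$, let $v^j$ be the restriction of $x'-y$ to groups $j+1,\dots,n$. The vector $h^j=v^j-BJ_yv^j$ lies in $T_y$ and has norm at most $2N\|x'-y\|$. Lemma 2.2 gives $z^j\in\mathcal M$ that agrees with $y+v^j$ outside $I$. Consecutive points of $x',z^1,\dots,z^{n-1},y$ differ only on $I$ and one group. □

### 4.2 Optimal Dependence on the Dimensions

By Corollary 4.3, a geodesic step of length $\mathcal O(R)$ can be reproduced with $\mathcal O(\frac dk\log N)$ moves. For the subgradient method, it is enough to follow the steps approximately, which removes the logarithm.

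**Theorem 4.4** (Upper Bound). *For every $s>m$ and $0<\varepsilon\le L$, there is a deterministic $s$-coordinate method that visits an $\varepsilon$-stationary point within*

$$\mathcal O\left(\frac dk\left(1+\frac{\rho L^2\Delta}{\varepsilon^4}\right)\right)\ \text{iterations.}$$

*Proof.* Put $\gamma=\varepsilon^2/(320\rho L^2)\le1/\rho$. The method keeps an auxiliary point $y^t\in\mathcal M$, with $y^0=x^0$, and works in rounds. Round $t$ has three steps.

1. Stay at $x^t$ and read $g(x^t)$ in $\lceil N/s\rceil\le\lceil d/k\rceil$ iterations.
2. Put $h=-\gamma P_{y^t}g(x^t)$ and $y^{t+1}=\mathcal P_{\mathcal M}(y^t+h)$.
3. Make $\lceil7/\theta\rceil$ moves toward $y^{t+1}$ as in Corollary 4.2, and call the result $x^{t+1}$.

We have $\|y^{t+1}-y^t\|\le2\gamma L$. If $\|x^t-y^t\|\le\gamma L$, then $\|x^t-y^{t+1}\|\le3\gamma L\le R$, and hence $\|x^{t+1}-y^{t+1}\|\le\gamma L$. By induction, this bound holds in every round.

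Put $w=y^t-\widehat{y^t}$ and $\zeta=y^{t+1}-y^t-h$. By (3) and $\|w\|\le R/3$, we have $2|\langle\zeta,w\rangle|\le\gamma^2L^2$. Lemma 2.3 with $\eta=\gamma L$ gives $2\langle h,w\rangle\le-\gamma\rho\|w\|^2+6\gamma^2L^2$. Using $\widehat{y^t}$ as a competitor in $F(y^{t+1})$, we obtain

$$\begin{aligned}F(y^{t+1})&\le F(y^t)+\rho\left(2\langle h+\zeta,w\rangle+\|y^{t+1}-y^t\|^2\right)\\&\le F(y^t)-\tfrac\gamma4\Theta(y^t)^2+11\rho\gamma^2L^2.\end{aligned}$$

Since $\Theta$ is $6\rho$-Lipschitz and $\gamma\rho\le1$, we also have $\Theta(x^t)^2\le2\Theta(y^t)^2+72\rho\gamma L^2$. Summation yields

$$\frac1T\sum_{t<T}\Theta(x^t)^2\le\frac{8\Delta}{\gamma T}+160\rho\gamma L^2.\tag{9}$$

The right-hand side is at most $\varepsilon^2$ when $T\ge16\Delta/(\gamma\varepsilon^2)$, and each round takes $\mathcal O(d/k)$ iterations. □

One might expect a slowdown of $N/s$, which is much smaller than $d/k$ when $k\ll\min\{m,d\}$. The next theorem excludes this, even for methods that know $f$ and take arbitrarily long steps.

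**Theorem 4.5** (Lower Bound). *For all $m\ge1$ and $1\le k\le d$, there is an instance of (1) with $\rho=L=\Delta=1$ on which no nonzero $m$-move exists, and on which every point reachable from $x^0$ by at most $d/(2k)$ $s$-moves has $\Theta=1$.*

*Proof.* Let $V$ be the kernel of an $m\times N$ matrix whose maximal minors are all nonzero. Then $\dim(V\cap\mathbb R^S)=\max\{|S|-m,0\}$. Put $D_\eta=\operatorname{diag}(\eta,\eta^2,\dots,\eta^N)$.

For any subspace $W$, the space $D_\eta W$ converges as $\eta\downarrow0$ to a coordinate subspace of the same dimension. Indeed, the images of an echelon basis, suitably normalized, converge to the unit vectors at the pivots. In particular, $D_\eta V\to\mathbb R^I$ for some $I$ with $|I|=d$. Choose unit vectors $x_\eta\in D_\eta V$ converging to $\mathbf 1_I/\sqrt d$.

Consider the finitely many sums $W$ of at most $d/(2k)$ spaces $V\cap\mathbb R^S$ with $|S|=s$. Each has dimension at most $d/2$, so $\lim_{\eta\downarrow0}\operatorname{dist}(x_\eta,D_\eta W)\ge1/\sqrt2$. Fix $\eta$ for which all these distances exceed $1/2$.

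Take $\mathcal M=D_\eta V$, $x^0=0$, and $f(x)=\|x-x_\eta\|$, with $\tau=0$ and $R=3$. Then $\Theta(x)=\min\{1,2\|x-x_\eta\|\}$. Since $\mathcal M\cap\mathbb R^S=D_\eta(V\cap\mathbb R^S)$, every $m$-move is zero, and every point reachable as in the statement lies in one of the spaces $D_\eta W$. □

Theorem 4.5 concerns the dimension factor. We do not claim that the exponent of $\varepsilon$ is optimal.

### 4.3 The Scaling Operator under Volume Sampling

We return to Algorithm 1. Fix $x\in\mathcal M$ and $w\in\mathbb R^N$. When $\Gamma_S$ is invertible, there is an orthogonal decomposition

$$w_S=P_{x,S}w+J_S^\top\lambda_S,\qquad\lambda_S=\Gamma_S^{-1}J_Sw.$$

The following formulas are variants of the moment identities for volume sampling in [AB13, DW18].

**Lemma 4.6** (Isotropy and Average Conditioning). *For $S\sim\pi_x$,*

$$\mathbb E[P_{x,S}]=qP_x,\tag{10}$$

$$\mathbb E\left[\beta_S^2\|P_{x,S}w\|^2+\|\lambda_S\|^2\right]\le m\|w\|^2.\tag{11}$$

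*Proof.* Appending a row to a matrix multiplies its Gram determinant by the squared distance from that row to the span of the others. Let $W$ be $J$ with the row $w^\top$ appended. Then $\det(W_SW_S^\top)=\det(\Gamma_S)\|P_{x,S}w\|^2$ and $\det(WW^\top)=\|P_xw\|^2$. By (6),

$$\mathbb E\|P_{x,S}w\|^2=\frac{\binom{d-1}{k-1}}{\binom dk}\|P_xw\|^2=q\|P_xw\|^2.$$

Since $w$ is arbitrary, (10) follows.

For $a\in[m]$, let $W^a$ be $W$ with row $a$ deleted. Suppose that $\Gamma_S$ is invertible. The rows of $J_S$ other than row $a$ have Gram determinant $\det(\Gamma_S)(\Gamma_S^{-1})_{aa}$, and row $a$ has squared distance $1/(\Gamma_S^{-1})_{aa}$ from their span. Hence

$$\det\left(W^a_S(W^a_S)^\top\right)=\det(\Gamma_S)\left[(\Gamma_S^{-1})_{aa}\|P_{x,S}w\|^2+(\lambda_S)_a^2\right].$$

By (6), the expectation of the bracket is at most $\det(W^a(W^a)^\top)\le\|w\|^2$. Sum over $a$ and use $\beta_S^2\le\operatorname{tr}\Gamma_S^{-1}$ to obtain (11). □

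By (10), the adaptive metric of [CWYS24] is not needed. Inequality (11) takes the place of uniform proximal smoothness of the blocks.

### 4.4 Convergence of Algorithm 1 to Stationary Points

Let $0<G\le L$ bound $\|g(x)_S\|$ for all $x\in\mathcal M$ and $|S|=s$, and put

$$\kappa=\frac GR\sqrt{\frac{md}k}.$$

**Proposition 4.7** (Sufficient Decrease). *The iterates of Algorithm 1 satisfy*

$$\mathbb E[F(x^{t+1})\mid x^0,\dots,x^t]\le F(x^t)-\frac{q\gamma_t}8\Theta(x^t)^2+qL^2\left(4\rho\gamma_t^2+338\kappa^2\gamma_t^3\right).$$

*Proof.* Drop the index $t$, and put $w=x-\hat x$ and $\zeta=x^+-x-h$. By (5), $\|x^+-x\|\le2\|h\|$. Therefore

$$F(x^+)\le F(x)+\rho\left(2\langle h,w\rangle+2\langle\zeta,w\rangle+4\|h\|^2\right).$$

By (10) and Lemma 2.3 with $\eta=0$,

$$2\,\mathbb E\langle h,w\rangle\le-q\gamma\rho\|w\|^2,\qquad\mathbb E\|h\|^2\le q\gamma^2L^2,\qquad\mathbb E\|h\|^4\le q\gamma^4G^2L^2.$$

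The vector $\zeta$ lies in $\mathbb R^S$, and (2) gives $\|J\zeta\|=\|J(x^+-x)\|\le2\|h\|^2/R$. Together with (5), this yields

$$\begin{aligned}|\langle\zeta,w\rangle|&=|\langle\zeta,P_{x,S}w\rangle+\langle J\zeta,\lambda_S\rangle|\\&\le\frac{13\|h\|^2}R\left(\beta_S^2\|P_{x,S}w\|^2+\|\lambda_S\|^2\right)^{1/2}.\end{aligned}$$

By Cauchy–Schwarz and (11), $\mathbb E|\langle\zeta,w\rangle|\le13q\gamma^2\kappa L\|w\|$. Since $\Theta(x)=2\rho\|w\|$,

$$\mathbb EF(x^+)\le F(x)+q\gamma\left(-\tfrac14\Theta(x)^2+13\gamma\kappa L\,\Theta(x)+4\rho\gamma L^2\right).$$

Finally, use $13\gamma\kappa L\,\Theta\le\frac18\Theta^2+338\gamma^2\kappa^2L^2$. □

**Theorem 4.8** (Complexity and Almost-Sure Convergence). *Consider Algorithm 1 with any $s>m$.*

*(a) If $\gamma_t=\gamma=\min\{\varepsilon^2/(128\rho L^2),\ \varepsilon/(104\kappa L)\}$, then $\frac1T\sum_{t<T}\mathbb E[\Theta(x^t)^2]\le\varepsilon^2$ whenever*

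$$T\ge\frac{16\Delta}{q\gamma\varepsilon^2}=\mathcal O\left(\frac dk\left(\frac{\rho L^2\Delta}{\varepsilon^4}+\frac{\kappa L\Delta}{\varepsilon^3}\right)\right).$$

*(b) If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then almost surely $\Theta(x^t)\to0$ and every accumulation point is stationary.*

*Proof.* (a) Summing Proposition 4.7 bounds the average by

$$\frac{8\Delta}{q\gamma T}+32\rho L^2\gamma+(52\kappa L\gamma)^2\le\frac{\varepsilon^2}2+\frac{\varepsilon^2}4+\frac{\varepsilon^2}4.$$

(b) The same summation shows that $\sum_t\gamma_t\Theta(x^t)^2$ has finite expectation, so it is finite almost surely. Hence $\liminf\Theta(x^t)=0$. Also $|\Theta(x^{t+1})-\Theta(x^t)|\le12\rho L\gamma_t$. For fixed $a>0$, every sufficiently late passage of $\Theta(x^t)$ from below $a$ to above $2a$ therefore adds at least $a^3/(24\rho L)$ to the sum. There are only finitely many such passages, so $\Theta(x^t)\to0$. The last assertion follows from the continuity of $\Theta$. □

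If the entries of the subgradients are $\mathcal O(L/\sqrt N)$, as for the $\ell_1$ norm, then we may take $\kappa=\mathcal O(\frac LR\sqrt{ms/k})$. In that case the ratio $\kappa/\rho$ is bounded independently of $N$.

## 5 Conclusion

Feasible optimization with sparse ambient updates does not depend on the symmetry of the Stiefel manifold. On every proximally smooth manifold of dimension $d$ and codimension $m$, moves on $m+k$ coordinates recover the guarantee of the full subgradient method with a slowdown of order $d/k$, and this order is optimal. Volume sampling gives an explicit method with the same leading term. It remains open whether equally inexpensive iterations can attain the bound of Theorem 4.4 at every accuracy, and whether the logarithm in Corollary 4.3 is necessary.

## A Proof of Proposition 3.3

Let $\phi(a)=e^{-1/a}$ for $a>0$ and $\phi(a)=0$ otherwise. Put

$$\mathcal M=\left\{\left(\frac b{\sqrt2},\frac{a-b}{\sqrt3},\frac{2a+b}{\sqrt6},\phi(a)\right):a,b\in\mathbb R\right\}.$$

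The first three components embed $\mathbb R^2$ isometrically in $\mathbb R^3\times\{0\}$. By orthogonal projection onto this plane, we regard $a$ and $b$ as linear functions on $\mathbb R^4$. The surface is the graph of a function with bounded second derivative, so it is proximally smooth.

Let $f=|a|+\sqrt{1+b^2}$. This function is convex and Lipschitz, and its only stationary point on $\mathcal M$ is the origin. As the subgradient of $|a|$, the oracle selects $\sigma=1$ when $a>0$ and $\sigma=-1$ otherwise.

Let $i_t$ be the index omitted from $S$ at iteration $t$, and work on the event that $x^t\to0$. Freezing coordinate $1$, $2$, or $3$ confines $(a,b)$ to a line with direction $(1,0)$, $(1,1)$, or $(1,-2)$, respectively. These blocks are curves of bounded curvature, and $\phi'(a_t)\to0$. Freezing coordinate $4$ fixes $a$ if $a_t>0$, and leaves the half-plane $a\le0$ otherwise. Up to $o(\gamma_t)$, the four possible increments of $(a_t,b_t)$ are therefore

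$$-\sigma_t\gamma_t(1,0),\qquad-\sigma_t\gamma_t(\tfrac12,\tfrac12),\qquad-\sigma_t\gamma_t(\tfrac15,-\tfrac25),\qquad(\min\{\gamma_t,a_t^-\},0),\tag{12}$$

where $a^-=\max\{-a,0\}$.

Let $\psi$ be a linear function, and let $\mathbb E_t$ denote expectation given the past. Since $\|x^{t+1}-x^t\|\le2L\gamma_t$, the martingale part of $\psi(x^t)$ is bounded in $L^2$. Hence, almost surely on our event,

$$\sum_t\mathbb E_t[\psi(x^{t+1})-\psi(x^t)]\quad\text{converges.}\tag{13}$$

Call a set $A$ of iterations *thin* if $\sum_{t\in A,\,t<n}\gamma_t=o(\sum_{t<n}\gamma_t)$.

First take $\psi=a-17b$. The first three contributions in (12) cancel, leaving the drift $\frac14\min\{\gamma_t,a_t^-\}+o(\gamma_t)$. By (13), the set $A_1=\{t:a_t\le-\gamma_t/10\}$ is thin.

Next let $A_2=\{t:-\gamma_t/10<a_t\le0\}$. Suppose that $t\in A_2$ is large and $(i_t,i_{t+1})=(3,1)$. By (12), $a_{t+1}>0$ and $a_{t+2}\le-(\frac45+o(1))\gamma_t$, so $t+2\in A_1$. Such iterations therefore form a thin set. The series

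$$\sum_t\gamma_t\mathbf 1_{A_2}(t)\left(\mathbf 1_{\{(i_t,i_{t+1})=(3,1)\}}-\tfrac1{16}\right)$$

converges almost surely, because its even and odd terms form two $L^2$-bounded martingales. It follows that $A_2$ is thin as well.

Thus $a_t>0$ outside a thin set. At these iterations, (12) gives $\mathbb E_t[a_{t+1}-a_t]=-(\frac{17}{40}+o(1))\gamma_t$. This contradicts (13) for $\psi=a$, so the event $x^t\to0$ has probability zero. □
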